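# Mafia Games with General Schedules: Uniform Bounds and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mafia game without detectives, in which each day eliminates a uniformly random player, each night eliminates a civilian, and the mafia wins on reaching a strict majority. Yao bounded the winning probability of $M$ mafia members among $R$ players, up to factors that grow with $M$ and $R$. We first determine this probability up to absolute constants, for every deterministic schedule of days and nights. We then consider schedules in which days have density $\alpha\in(0,1)$ with bounded discrepancy, such as $d$ days in every $r$ rounds. For these we give an explicit asymptotic equivalent that is uniform in $M$. Finally, for the same schedules and $R^\alpha\ll M\le\theta R$, with $\theta<\min(\alpha,1/2)$ fixed, we find the exact exponent of the civilians' winning probability. It has a phase transition at $\alpha=1/2$. Above this value the majority rule changes the leading term and adds a cube-root term governed by the first zero of the Airy function.

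## 1. Introduction

In the mafia game, a small group whose members know each other plays against a large group whose members know only their own roles. By day everyone votes to eliminate a player, and by night the mafia eliminates a civilian. The basic quantitative question is how the outcome depends on the number $R$ of players and the size $M$ of the mafia.

Braverman, Etesami and Mossel [1] reduced the game without detectives to a process in which the day's victim is uniformly random. They showed that the critical size is $\sqrt R$ when days and nights alternate. They conjectured that it is $R^{d/r}$ when $d$ of every $r$ rounds are days. Yao [2] gave explicit bounds for the alternating game, and similar bounds for a recursion intended to describe the general case.

This paper strengthens those bounds in three steps, keeping the random-elimination model and the strict-majority rule of [2].

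- Theorem 1 gives bounds with best possible absolute constants for all schedules and all $R,M$.
- Theorem 2 gives the winning probability up to a factor $1+o(1)$, uniformly in $M$, when days have density $\alpha\in(0,1)$ with bounded discrepancy.
- Theorem 3, the main result, gives for the same schedules the rate at which the civilians' chance vanishes when $R^\alpha\ll M\le\theta R$ and $\theta<\min(\alpha,1/2)$.

For example, take two days for each night and $M\sim\eta R^{2/3}$. The civilians' winning probability converges as $R\to\infty$ in any residue class modulo 3. As $\eta\to\infty$, its limit is
$$\exp\Big(-\tfrac{32}{81}\eta^3-(2.248\ldots+o(1))\,\eta\Big).$$

Section 2 reviews earlier results. Section 3 defines the model and proves Theorems 1 and 2. Section 4 proves Theorem 3. Section 5 lists open problems, and Section 6 concludes.

## 2. Earlier Results and Their Limitations

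Let $W(n,m)$ be the mafia's winning probability in the alternating game that starts by day with $n$ civilians and $m$ mafia members. The main estimate of [2] is the following.

**Conclusion 1** ([2, Theorem 2]). If $m\le k$, $n\ge m$ and $n+m\le R$, then
$$\frac{\sqrt{2k-2}}{k}\,\frac{m}{\sqrt{n+m}}\le W(n,m)\le R^{1/100}\frac{m}{\sqrt{n+m}}.$$

At the critical size $m\asymp\sqrt R$, with $n+m=R$, the lower bound is at best of order $R^{-1/4}$ and the upper bound diverges. The coefficients in the generalization [2, Theorem 3] also depend on the size of the game. Moreover, the recursion used there removes either $d$ mafia members or none in each cycle. For $d\ge2$ it does not describe $d$ separate votes.

More is now known about the alternating game. Migdał [3] found a closed formula and its parity-dependent asymptotics for fixed $M$. For even $R$ and $M\sim\eta\sqrt R$, Huang and Xiao [4] give the limit $2\Phi(\eta)-1$, where $\Phi$ is the normal distribution function, together with its first correction. They also report a working paper (their reference 25) that proves parity-dependent limit profiles and the conjectured exponent under a weak-majority stopping rule. We have not seen that paper. We claim no priority for the exponent $d/r$ or for the limit profiles of the alternating game.

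In Section 4 we relate the game to a Pólya urn with immigration that is capped by the majority rule. Uncapped urns of this kind are well understood. Peköz, Röllin and Ross [6] obtained generalized gamma limits with rates. Banderier, Marchal and Wallner [7] found the limit laws of periodic urns and studied their tails. Sénizergues [8] treated more general immigration sequences. These results describe the game when the cap cannot be reached. For $\alpha>1/2$ it can be reached at arbitrarily large times, and Theorem 3 shows that it changes even the leading term of the tail.

## 3. Tight Bounds of the Winning Probability

A *schedule* is a set $D\subseteq\{2,3,\dots\}$. The round played with $N$ living players is a day if $N\in D$ and a night otherwise. Let $w(N,m)$ be the mafia's winning probability with $N\ge1$ players, of whom $m$ belong to the mafia. Thus $w(N,0)=0$, we set $w(N,m)=1$ for all $m>N/2$, and for $1\le m\le N/2$,
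$$w(N,m)=\begin{cases}\left(1-\frac mN\right)w(N-1,m)+\frac mN\,w(N-1,m-1),&N\in D,\\[2pt] w(N-1,m),&N\notin D.\end{cases}\tag{1}$$
The function $W(n,m)$ is $w(n+m,m)$ for $D=\{j\ge2:j\equiv n+m \pmod 2\}$.

Put
$$\nu(N)=|D\cap[1,N]|,\qquad p_N=\prod_{j\in D,\ j\le N}\Big(1-\frac1j\Big).$$
Then $p_N\ge 1/(\nu(N)+1)\ge1/N$.

**Theorem 1.** For every schedule and all $R,M\ge1$, with $x=Mp_R$,
$$1-e^{-x}\le w(R,M)\le x+2x^2.$$
Consequently
$$(1-e^{-1})\min(1,x)\le w(R,M)\le\min(1,2x).$$
Neither of the constants $1-e^{-1}$ and $2$ can be improved uniformly over schedules.

**Proof.** We show by induction on $N$ that
$$1-(1-p_N)^m\le w(N,m)\le mp_N+2m(m-1)p_N^2.\tag{2}$$
The case $m=0$ is trivial. If $m>N/2$, the right side is at least
$$\frac mN+\frac{2m(m-1)}{N^2}\ge\frac{2m-1}N\ge1,$$
so (2) holds. This includes $N=1$. A night changes none of the terms of (2).

Let $N\in D$ and $1\le m\le N/2$, and write $p=p_{N-1}$. By (1),
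$$1-w(N,m)\le(1-p)^m+\frac{mp}N(1-p)^{m-1}\le\Big(1-p+\frac pN\Big)^m=(1-p_N)^m.$$
For the upper bound we use factorial moments, as in [1]. The number $m'$ of mafia members left after the day satisfies
$$\mathbb E\,m'=m\Big(1-\frac1N\Big),\qquad \mathbb E\,m'(m'-1)=m(m-1)\Big(1-\frac2N\Big).$$
Since $1-2/N\le(1-1/N)^2$, the induction is complete. Both displayed estimates of the theorem follow from (2).

For sharpness, first let every round be a day and take $R=2M-1$. Then $w=1$, while $x\to1/2$ as $M\to\infty$.

Next take $R=M^2$ and $D=\{M+1,\dots,R\}$, so that $x=1$. Generate the day eliminations from a uniform ordering of the players. If the last $M$ players include a mafia member, the mafia wins. If they are all civilians, the mafia never has a strict majority and loses. Hence
$$w=1-\binom{M^2-M}{M}\Big/\binom{M^2}{M}\longrightarrow1-e^{-1}.\qquad\square$$

For the alternating game, this removes the dependence on $k$ and $R$ from Conclusion 1.

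**Corollary 1.** For all $n,m\ge1$, with $\eta=m/\sqrt{n+m}$,
$$\tfrac12\min(1,\eta)\le1-e^{-\eta/\sqrt2}\le W(n,m)\le\sqrt{\pi/2}\;\eta.$$

**Proof.** Here $\nu(N)\le N/2$, so $mp_N\ge1$ whenever $m>N/2$. The induction for (2) therefore works without the quadratic term. Along each parity class, $\sqrt R\,p_R$ increases because $(R-1)^2>R(R-2)$. By Wallis's formula it goes from $1/\sqrt2$ to $\sqrt{2/\pi}$ for even $R$, and from $1$ to $\sqrt{\pi/2}$ for odd $R$. The first inequality follows from concavity and $1-e^{-1/\sqrt2}>1/2$. □

By Theorem 1, the critical size for any schedule is
$$1/p_R\asymp\exp\Big(\sum_{j\in D,\,j\le R}\frac1j\Big).$$
It has order $R^\alpha$ if and only if the sum is $\alpha\log R+O(1)$. Density $\alpha$ alone is not enough: if $\nu(N)=\alpha N+N/\log N+O(1)$, the critical size is $R^\alpha\log R$.

For $0<\alpha<1$, call $D$ *$\alpha$-regular* if $|\nu(N)-\alpha N|\le B$ for some constant $B$ and all $N$. A repeated pattern of $d$ days and $r-d$ nights, with $0<d<r$, gives one $(d/r)$-regular schedule for each residue of $R$ modulo $r$. From now on, implied constants may depend on $D$. For an $\alpha$-regular schedule, summation by parts gives
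$$\sum_{j\in D,\ a<j\le b}\varphi(j)=\alpha\int_a^b\varphi(y)\,dy+O(\varphi(a))\tag{3}$$
whenever $1\le a\le b$ and $\varphi$ is nonnegative and nonincreasing.

Define
$$P_k(R)=\prod_{j\in D,\ 2k\le j\le R}\Big(1-\frac kj\Big),\qquad c_k=\lim_{R\to\infty}R^{\alpha k}P_k(R).$$
By (3), $\sum_{j\in D,\,j\le R}1/j-\alpha\log R$ converges, so each $c_k$ exists and is positive. Define $a_1,a_2,\dots$ by the triangular system
$$\sum_{k=1}^m\binom mk a_kP_k(2m-1)=1\qquad(m\ge1).\tag{4}$$

**Theorem 2.** Let $D$ be $\alpha$-regular, with $0<\alpha<1$. Then
$$F(\eta)=\sum_{k\ge1}a_kc_k\frac{\eta^k}{k!}$$
is an entire function, and
$$\lim_{R\to\infty}\ \sup_{M\ge1}\left|\frac{w(R,M)}{F(M/R^\alpha)}-1\right|=0.$$

**Proof.** We adapt the diagonalization in [3] to the majority rule. The day step in (1) multiplies the function $m\mapsto\binom mk$ by $1-k/N$. The $k$th forward difference $\Delta^kw(N,0)$, taken in $m$, involves only $m\le k$. So for $N\ge2k$ this difference is multiplied by $1-k/N$ on a day and is unchanged on a night. Newton's interpolation formula gives, for $R\ge2M-1$,
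$$w(R,M)=\sum_{k=1}^M\binom Mk\,\Delta^kw(2k-1,0)\,P_k(R).\tag{5}$$
Taking $R=2M-1$ and comparing with (4), we find $a_k=\Delta^kw(2k-1,0)$. In particular $|a_k|\le2^k$.

For $R\ge2k-1$ we have
$$0\le P_k(R)\le(p_R/p_{2k-1})^k\le(Ck^\alpha R^{-\alpha})^k.$$
With $\eta=M/R^\alpha$, the $k$th terms of both (5) and $F(\eta)$ are therefore at most $(2Ck^\alpha\eta)^k/k!$ in absolute value. This is summable for every $\eta$ because $\alpha<1$, so $F$ is entire.

Fix $A$. For each $k$, the difference of the two $k$th terms is $o(\eta)$, uniformly for $1\le M\le AR^\alpha$. By dominated convergence, $w(R,M)-F(\eta)=o(\eta)$ uniformly in this range. Theorem 1 now gives $1-e^{-c_1\eta}\le F(\eta)\le1$ for all $\eta>0$, so the ratio tends to 1 uniformly for $\eta\le A$. For $\eta>A$ and large $R$, both $w$ and $F$ lie in $[1-e^{-c_1A/2},1]$. Let $A\to\infty$. □

## 4. Beyond the Conjecture: A Phase Transition

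When $M/R^\alpha\to\infty$ the mafia wins with probability tending to 1, and the quantity of interest is $1-w$. Let $-\kappa=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. For $\alpha\le1/2$ put $\rho=1$ and $u=0$. For $\alpha>1/2$ put
$$\rho=\frac1{2\alpha^\alpha(1-\alpha)^{1-\alpha}},\qquad u=\frac{2\alpha-1}{1-\alpha},\qquad\gamma=3\kappa\left(\frac{(2\alpha-1)^2(1-\alpha)}{2\alpha}\right)^{1/3}.$$
We write $\mathcal E(v)$ for any quantity which, as $v\to\infty$ and uniformly in the other variables, has the form
$$\mathcal E(v)=\begin{cases}O(\log v),&\alpha\le1/2,\\ (\gamma+o(1))\,v^{1/3},&\alpha>1/2.\end{cases}$$

**Theorem 3.** Fix an $\alpha$-regular schedule, with $0<\alpha<1$, and fix $0<\theta<\min(\alpha,1/2)$. For $1\le M\le\theta R$, let $s$ be the smallest positive root of
$$M+s=\rho\,s^{1-\alpha}(R+s)^\alpha.\tag{6}$$
Then $s\asymp(M/R^\alpha)^{1/(1-\alpha)}$. As $s\to\infty$, uniformly over these $R$ and $M$,
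$$-\log\big(1-w(R,M)\big)=M\log\Big(1+\frac sM\Big)-\alpha R\log\Big(1+\frac sR\Big)+\mathcal E(s).\tag{7}$$
In particular, the function $F$ of Theorem 2 satisfies, as $\eta\to\infty$,
$$-\log(1-F(\eta))=(1-\alpha)s+\mathcal E(s),\qquad\text{where } s=(\eta/\rho)^{1/(1-\alpha)}.\tag{8}$$

The bound $\min(\alpha,1/2)$ cannot be raised, since $w=1$ when $M>R/2$ or $M>\nu(R)$.

The proof runs the game backwards to obtain a capped urn. Log-concavity then reduces the tail of the urn to its high moments. For $\alpha>1/2$ these moments come from paths that follow the cap and then leave it tangentially. Staying close to the cap produces the Airy term.

### 4.1 A capped urn

Let $T_1=1$. Given $T_{N-1}=t$, let $T_N=t+1$ with probability
$$q_N(t)=\begin{cases}t/N,&N\in D\text{ and }t\le N/2,\\0,&\text{otherwise,}\end{cases}$$
and let $T_N=t$ otherwise. Call a day $N$ *blocked* if $T_{N-1}>N/2$. Note that $q_N\le1/2$ and $T_N\le\lfloor N/2\rfloor+1$.

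**Lemma 1.** We have $w(N,m)=\mathbb P(T_N\le m)$. The sequence $L_N(m)=1-w(N,m)$, $m\ge0$, is nonincreasing and log-concave.

**Proof.** The function $\mathbb P(T_N\le m)$ has the same boundary values as $w$. It satisfies (1) because
$$\mathbb P(T_N\le m)=\mathbb P(T_{N-1}\le m)-q_N(m)\,\mathbb P(T_{N-1}=m).$$
This proves the identity and the monotonicity.

Log-concavity follows by induction, using a standard computation for triangular recurrences (cf. Kurtz [9]). It is clear for $N=1$, and nights change nothing. Let $N\in D$ and $m\ge1$. We may assume $m+1\le N/2$, since otherwise $L_N(m+1)=0$. Put $n=N-m$ and $b_i=L_{N-1}(m+i)$, with $b_{-2}=0$ if $m=1$. Then $N^2\big(L_N(m)^2-L_N(m-1)L_N(m+1)\big)$ equals
$$(nb_0+mb_{-1})^2-\big((n+1)b_{-1}+(m-1)b_{-2}\big)\big((n-1)b_1+(m+1)b_0\big).$$
By induction, $b_{-1}b_1\le b_0^2$, $b_{-2}b_0\le b_{-1}^2$ and $b_{-2}b_1\le b_{-1}b_0$. Substituting these shows that the expression is at least $(b_0-b_{-1})^2$. □

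### 4.2 From moments to tails

For real $v\ge2$, put $t^{(v)}=\Gamma(t+v)/\Gamma(t)$ and
$$G_v(y)=\int_0^v\log(y+t)\,dt=y\log\Big(1+\frac vy\Big)+v\log(y+v)-v,\tag{9}$$
with $G_v(0)=v\log v-v$. The function $G_v$ is strictly concave, with $G_v'(y)=\log(1+v/y)$. The inequality $0\le\log y-\Gamma'(y)/\Gamma(y)\le1/y$ and (3) give, uniformly for $t\ge1$ and $0\le a\le b$,
$$\begin{aligned}\log t^{(v)}&=G_v(t)+O(\log v),\\ \sum_{j\in D,\ a<j\le b}\log\Big(1+\frac vj\Big)&=\alpha\big(G_v(b)-G_v(a)\big)+O(\log v).\end{aligned}\tag{10}$$

Take $R$ large enough that $L_R(1)>0$. Let $m^*$ be the largest integer with $L_R(m^*)>0$, and let $\ell$ be the piecewise linear interpolation of $\log L_R$ on $[0,m^*]$. By Lemma 1, $\ell$ is concave. Define
$$\Lambda(v)=\max_{0\le y\le m^*}\big(\ell(y)+G_v(y)\big).$$
The maximizer $y(v)$ is unique, and hence continuous in $v$. It is positive because $G_v'(0+)=\infty$.

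**Lemma 2.** Uniformly in $R$ and $v\ge2$, we have $\Lambda(v)=\log\mathbb E\,T_R^{(v)}+O(\log v)$.

**Proof.** Let $y=y(v)$ and $t=\lfloor y\rfloor+1$. By Markov's inequality,
$$e^{\ell(y)}\le\mathbb P(T_R\ge t)\le\mathbb E\,T_R^{(v)}/t^{(v)}.$$
Since $G_v(y)\le G_v(t)$, (10) gives the upper bound on $\Lambda(v)$.

Conversely, put $\zeta=y/(y+v)=e^{-G_v'(y)}$. The maximality of $y$ and the concavity of $\ell$ give $L_R(m)\le e^{\ell(y)}\zeta^{m-y}$ for all $m\ge0$. For positive integers $t$ we have $t^{(v)}=\Gamma(1+v)\sum_{m=0}^{t-1}\binom{v+m-1}m$. Therefore
$$\mathbb E\,T_R^{(v)}=\Gamma(1+v)\sum_{m\ge0}\binom{v+m-1}mL_R(m)\le\Gamma(1+v)\,e^{\ell(y)}\zeta^{-y}(1-\zeta)^{-v}.$$
By (9), the right side is $e^{\Lambda(v)}\,\Gamma(1+v)e^vv^{-v}$, which is $O(\sqrt v\,e^{\Lambda(v)})$. □

### 4.3 The cost of following the cap

The next proof compares the urn with Brownian motion on short blocks of time. This method is familiar from random walks in time-inhomogeneous settings; see Mallein [10]. Airy corrections of the same form also occur in enumeration [11].

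**Lemma 3.** Let $\alpha>1/2$, and put
$$z=\frac1{2\alpha-1},\qquad\lambda=\kappa\left(\frac{(2\alpha-1)(1-\alpha)^2}{2\alpha}\right)^{1/3},\qquad X_N=\frac N2-T_N.$$
Let $I$ be either $\mathbb R$ or $[K,K+1]$ with $K>0$ fixed. As $n\to\infty$,
$$\log\mathbb E\big[z^{T_n};\,X_n\in n^{1/3}I\big]=\alpha n\log\frac{1+z}2-(3\lambda+o(1))\,n^{1/3}.$$

**Proof.** *Step 1: change of measure.* Replace each step probability $q=q_N(T_{N-1})$ by $\tilde q=qz/(1-q+qz)$, and write $\tilde{\mathbb E}$ for the resulting expectation. For any event $\mathcal A$ determined by time $n$,
$$\mathbb E[z^{T_n-1};\mathcal A]=\Big(\frac{1+z}2\Big)^{\nu(n)}\,\tilde{\mathbb E}\Big[\prod_{N\in D,\,N\le n}\omega_N;\,\mathcal A\Big],\qquad\omega_N=\frac{2(1-q+qz)}{1+z}.\tag{11}$$
Since $q\le1/2$, we have $0<\omega_N\le1$ and $\tilde q\le\beta:=1/(2\alpha)$. We always have $X_N\ge-1$. A day is blocked exactly when $X_{N-1}=-1$, and then $\omega_N=2-1/\alpha<1$. On the other days,
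$$\omega_N=1-\frac{1-\alpha}\alpha\cdot\frac{2X_{N-1}+1}N,\qquad\beta-\tilde q=O\Big(\frac{2X_{N-1}+1}N\Big).\tag{12}$$

*Step 2: one block.* Fix $A>0$. Let $n\to\infty$ and $(n'-n)/n^{2/3}\to A$. Start the tilted chain at time $n$, in a state with $X_n/n^{1/3}\to x\in[0,\infty)$. Let $\Omega$ be the product of the $\omega_N$ over the days in $(n,n']$. We claim that
$$\tilde{\mathbb E}\big[\Omega;\,X_{n'}\in (n')^{1/3}I\big]\to\phi_A(x,I):=\mathbb E_x\Big[e^{-b\int_0^AZ_t\,dt};\ \min_{[0,A]}Z>0,\ Z_A\in I\Big].\tag{13}$$
Here $b=2(1-\alpha)$, and $Z$ is a Brownian motion with variance $\sigma^2=\alpha\beta(1-\beta)=(2\alpha-1)/(4\alpha)$ per unit time.

Take independent uniform variables $U_N$ on $(0,1)$, and let $X$ have increments $\frac12-\mathbf 1\{U_N\le\tilde q\}$. Let $S_n=X_n$, and let $S$ have increments $\frac12-\mathbf 1\{N\in D,\,U_N\le\beta\}$. By regularity, $S_N-S_n$ has mean $O(1)$ and variance $\sigma^2(N-n)+O(1)$. By Donsker's theorem, $n^{-1/3}S_{n+\lfloor tn^{2/3}\rfloor}$ converges as a process to $Z_t$.

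We have $X_N=S_N+V_N+V_N'$, where $V$ and $V'$ count the blocked and the unblocked days on which the two increments differ. Let $\tau$ be the first time in the block with $X_\tau>\sqrt n$, or $n'$ if there is none. By (12), $\tilde{\mathbb E}V'_\tau=O(n^{1/6})$. So with probability $1-o(1)$ we have $V'_\tau\le n^{1/4}$ and $\max S\le\sqrt n/2$. On this event, one of the following holds.

- (a) $V_{n'}>n^{1/4}$. Then $\Omega\le(2-1/\alpha)^{n^{1/4}}=o(1)$.
- (b) $V_{n'}\le n^{1/4}$. Then $X_\tau<\sqrt n$, so $\tau=n'$, and $0\le X-S\le2n^{1/4}$ throughout the block.

If $\min S<-3n^{1/4}$, then (b) contradicts $X\ge-1$, so $\Omega=o(1)$. If $\min S>0$, no day is blocked and (b) holds. In this case (12) and regularity show that, up to an error tending to 0 in probability, $-\log\Omega$ is $b$ times the integral of the rescaled path of $S$. The remaining case has probability $o(1)$, because $\min Z$ has no atom. Since $0\le\Omega\le1$, this proves (13).

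If instead $X_n/n^{1/3}\to\infty$, then $X\ge S$ and (12) give $\tilde{\mathbb E}\,\Omega\to0$.

*Step 3: the Brownian estimate.* By the Feynman–Kac formula, $\phi_A(\cdot,I)=e^{-A\mathcal H}\mathbf 1_I$, where
$$\mathcal H=-\frac{\sigma^2}2\frac{d^2}{dx^2}+bx$$
on $(0,\infty)$, with a Dirichlet condition at 0. This is the classical Airy operator. Its spectrum is discrete and simple. Its lowest eigenvalue is $\kappa(\sigma^2b^2/2)^{1/3}=\lambda$, with bounded positive eigenfunction $\psi(x)=\mathrm{Ai}\big((2b/\sigma^2)^{1/3}x-\kappa\big)$.

We have $\phi_1(x,I)\le Ce^{-bx}$, so $\phi_1(\cdot,I)\in L^2$. The operator $e^{-\mathcal H}$ is bounded from $L^2$ to the bounded functions, since its kernel is dominated by a Gaussian kernel. The spectral expansion therefore shows that, as $A\to\infty$, $e^{\lambda A}\phi_A(x,I)$ converges uniformly in $x$ to a positive multiple of $\psi(x)$.

Now apply Step 2 along subsequences of starting states. We obtain constants $c,C>0$, independent of $A$, such that the following holds for each large $A$ and all sufficiently late blocks:
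$$\begin{aligned}\tilde{\mathbb E}\,\Omega&\le Ce^{-\lambda A}&&\text{from every starting state,}\\ \tilde{\mathbb E}\big[\Omega;\,X_{n'}\in (n')^{1/3}[K,K+1]\big]&\ge ce^{-\lambda A}&&\text{if }X_n\in n^{1/3}[K,K+1].\end{aligned}\tag{14}$$

*Step 4: joining the blocks.* Let $n$ now be the final time. Put $n_0=n$ and $n_{i+1}=n_i-\lceil An_i^{2/3}\rceil$, and stop at the first $k$ with $n_k\le n^{1/4}$. Then $n_k\sim n^{1/4}$. Since $n_i^{1/3}-n_{i+1}^{1/3}\to A/3$ uniformly in $i$, we have $k\sim3n^{1/3}/A$.

The initial interval $[1,n_k]$ has weight at most 1. For a lower bound on its contribution, consider the path that increases on every unblocked day. If $j$ is its last blocked day up to time $N$, or $j=1$ if there is none, then
$$T_N\ge j/2+\nu(N)-\nu(j)\ge N/2-2B.$$
Every smaller positive integer value of $T_N$ is reachable too. So for large $n$, some path of positive probability has $X_{n_k}\in n_k^{1/3}[K,K+1]$. Each of its transitions has original probability at least $1/n_k$. By (11), its contribution to the tilted expectation is at least $\exp(-O(n^{1/4}\log n))$.

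By the Markov property and (14), the tilted expectation in (11), with $\mathcal A=\{X_n\in n^{1/3}I\}$, lies between
$$e^{-o(n^{1/3})}(ce^{-\lambda A})^k\quad\text{and}\quad(Ce^{-\lambda A})^k.$$
Take logarithms and divide by $n^{1/3}$. Let $n\to\infty$, and then let $A\to\infty$. □

### 4.4 The moments

Put $H_R(v)=v\log\rho+(1-\alpha)G_v(0)+\alpha G_v(R)$.

**Lemma 4.** As $v\to\infty$, uniformly in $R\ge\max(1,uv)$,
$$\log\mathbb E\,T_R^{(v)}=H_R(v)-\mathcal E(v).$$

**Proof.** We use the standard rising-factorial identity for Pólya urns. Since $(t+1)^{(v)}=t^{(v)}(1+v/t)$, an unblocked day $N$ multiplies $T^{(v)}$ by $1+v/N$ in conditional expectation. Other rounds leave it unchanged. Write
$$\Pi_n=\prod_{j\in D,\ n<j\le R}\Big(1+\frac vj\Big).$$
Then for $n\le R$,
$$\mathbb E\,T_R^{(v)}\le\Pi_n\,\mathbb E\,T_n^{(v)}.\tag{15}$$

*The case $\alpha\le1/2$.* Fix an integer $n\ge4B+2$. The event $T_n=1$ has probability $p_n>0$. On this event $T_N\le1+\alpha(N-n)+2B\le N/2$ for all $N\ge n$, so no later day is blocked. Thus
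$$p_n\Gamma(1+v)\Pi_n\le\mathbb E\,T_R^{(v)}\le\Gamma(1+v)\Pi_1.$$
By (10), both sides have logarithm $H_R(v)+O(\log v)$.

*The case $\alpha>1/2$, upper bound.* Take $n=\lfloor uv\rfloor$. The constants satisfy
$$1+\frac2u=z,\qquad1+\frac1u=\frac{1+z}2,\qquad\frac{1+u/2}{(1+u)^\alpha}=\rho,\qquad3\lambda u^{1/3}=\gamma.\tag{16}$$
By concavity,
$$G_v(t)\le G_v(uv/2)+(t-uv/2)\log z,$$
with equality up to $o(1)$ when $t-uv/2=O(v^{1/3})$. So for either choice of $I$ in Lemma 3, that lemma and (10) give
$$\begin{aligned}\log\Big(\Pi_n\,\mathbb E\big[T_n^{(v)};X_n\in n^{1/3}I\big]\Big)={}&G_v(uv/2)-\frac{uv}2\log z+\alpha uv\log\frac{1+z}2\\&+\alpha G_v(R)-\alpha G_v(uv)-(\gamma+o(1))v^{1/3}.\end{aligned}\tag{17}$$
By (9) and (16), the right side is $H_R(v)-(\gamma+o(1))v^{1/3}$. With $I=\mathbb R$, inequality (15) gives the upper bound.

*The case $\alpha>1/2$, lower bound.* Start from $T_n=t$, where $n/2-t\in n^{1/3}[K,K+1]$ and $K\ge1$. Let $\mathbb Q$ be the law under which $T$ increases on each day $N>n$ with probability $(T_{N-1}+v)/(N+v)$, with no cap. For a path with no blocked day, multiplying the one-step ratios gives
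$$\mathbb P(\text{path})\,T_R^{(v)}=t^{(v)}\,\Pi_n\,\mathbb Q(\text{path}).$$
By (17), it suffices to find a fixed $K$ such that, for all large $v$ and all such $t$,
$$\mathbb Q\big(T_N\le N/2\text{ for all }N\ge n\big)\ge\tfrac12.\tag{18}$$

By (3), uniformly in $N\ge n$,
$$\mu_N:=\prod_{j\in D,\ n<j\le N}\Big(1+\frac1{j+v}\Big)=\Big(\frac{N+v}{n+v}\Big)^\alpha\big(1+O(1/v)\big).$$
Under $\mathbb Q$, the process $Y_N=(T_N+v)/\mu_N$ is a martingale. Its increment at time $N$ has variance at most
$$\frac{Y_n}{(N+v)\mu_N}\le C\Big(\frac{n+v}{N+v}\Big)^{1+\alpha}.$$
Hence $\operatorname{Var}Y_{n+k}\le C\min(k,v)$.

The condition $T_N\le N/2$ says that $Y_N\le(N/2+v)/\mu_N$. The right side is $vf(N/v)(1+O(1/v))$, where
$$f(y)=\Big(1+\frac y2\Big)\Big(\frac{1+u}{1+y}\Big)^\alpha,\qquad\frac{f'(y)}{f(y)}=\frac{(1-\alpha)(y-u)}{(1+y)(2+y)}.$$
Thus $f(y)\ge1+u/2+c\min((y-u)^2,1)$ for $y\ge0$. For $N=n+k$ it follows that
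$$\frac{N/2+v}{\mu_N}-Y_n\ge Kn^{1/3}+c\min(k^2/v,\,v)-C.$$

Apply Doob's $L^2$ maximal inequality separately to the range $k\le v^{2/3}$, to the dyadic ranges between $v^{2/3}$ and $v$, and to the range $k>v$. For large $v$, the event in (18) fails with probability at most
$$C\sum_{i\ge0}\frac{2^i}{(K+4^i)^2}+\frac Cv,$$
with $C$ independent of $K$. This is below $1/2$ when $K$ and $v$ are large. □

### 4.5 Proof of Theorem 3

Equation (6) reads $g(s/R)=M/R$, where
$$g(x)=\rho x^{1-\alpha}(1+x)^\alpha-x.$$
The function $g$ is strictly concave and $g(0)=0$. If $\alpha\le1/2$, it increases to $\alpha$ on $[0,\infty)$. If $\alpha>1/2$, then $g(1/u)=1/2$ and $g'(1/u)=0$. So in both cases $s$ exists, and $s/R\le x_0$ for a constant $x_0$, depending only on $\alpha$ and $\theta$, with $ux_0<1$.

Fix $\delta\in(0,1/2)$ with $(1+\delta)ux_0<1$. On $(0,(1+\delta)x_0]$ we have
$$g(x)\asymp xg'(x)\asymp x^{1-\alpha}.\tag{19}$$
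This gives $s\asymp(M/R^\alpha)^{1/(1-\alpha)}$ and $s=O(M)$.

Put $\Psi(v)=G_v(M)-H_R(v)$. By (6) and (9),
$$\Psi(s)=M\log(1+s/M)-\alpha R\log(1+s/R),$$
which is the main term of (7). Also
$$\Psi'(v)=\log\frac{M+v}{Rg(v/R)+v}.$$
For $|v-s|\le\delta s$, (19) shows that $\Psi'(v)$ has the sign and the order of magnitude of $(s-v)/s$. In this range $uv\le R$, so Lemmas 2 and 4 apply. We obtain
$$\Psi(v)\le\Psi(s)-c\,\frac{(v-s)^2}s,\qquad G_v(M)-\Lambda(v)=\Psi(v)+\mathcal E(v).\tag{20}$$

Let $v_\pm=(1\pm\delta)s$. We claim that $y(v_-)<M<y(v_+)$ for large $s$. If not, then either $v=v_+$ has $y(v)\le M$, or $v=v_-$ has $y(v)\ge M$. In both cases
$$\Lambda(v)-\Lambda(s)\le\int_s^v\log(y(v)+t)\,dt\le G_v(M)-G_s(M).$$
By the second part of (20), this implies $\Psi(v)\ge\Psi(s)-O(s^{1/3})$. That contradicts the first part, and the claim follows.

By continuity, $y(v)=M$ for some $v\in(v_-,v_+)$. For this $v$,
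$$-\log L_R(M)=G_v(M)-\Lambda(v)\le\Psi(s)+\mathcal E(v).$$
On the other hand, the definition of $\Lambda(s)$ gives
$$-\log L_R(M)\ge G_s(M)-\Lambda(s)=\Psi(s)+\mathcal E(s).$$
For $\alpha\le1/2$ these two bounds prove (7). For $\alpha>1/2$ they prove it because $\delta$ can be taken arbitrarily small.

Finally, fix $\eta$, take $M=\lfloor\eta R^\alpha\rfloor$ and let $R\to\infty$. Then $s\to(\eta/\rho)^{1/(1-\alpha)}$ by (6), and $\Psi(s)-(1-\alpha)s\to0$. By Theorem 2, $w(R,M)\to F(\eta)$. Since the error in (7) is uniform, (8) follows. □

For $\alpha=2/3$ we have $\rho^3=27/32$ and $\gamma=3\kappa/36^{1/3}$. Then (8) becomes
$$-\log(1-F(\eta))=\tfrac{32}{81}\eta^3+\big(\kappa(8/9)^{1/3}+o(1)\big)\eta,$$
which is the example in the introduction.

## 5. Further Discussion and Open Problems

The function $F$ depends on the order of the days and nights, as the parity effect of [3] already shows. In contrast, $\rho$ and $\gamma$ depend only on $\alpha$. It would be interesting to determine $1-w$ up to a factor $1+o(1)$ when $\alpha>1/2$, and to describe the crossover when $\alpha$ tends to $1/2$ as $R$ grows. Theorem 3 also leaves out the edge $M/R\to\min(\alpha,1/2)$.

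All our results concern the recursion (1). As in [2, 3], it treats a day with equally many civilians and mafia members as a uniform elimination. Wang [5] observed that in such a position the mafia can do better by forcing a tied vote. We have not treated that variant, or games with detectives.

## 6. Conclusion

In the random-elimination mafia game with the strict-majority rule, the mafia's winning probability is within absolute constants of $\min(1,Mp_R)$ for every schedule. For $\alpha$-regular schedules with $0<\alpha<1$, it is uniformly asymptotic to an explicit function of $M/R^\alpha$. For these schedules and $R^\alpha\ll M\le\theta R$, with $\theta<\min(\alpha,1/2)$, the civilians' chance is given by (7). The majority rule contributes at most a logarithmic term to the exponent when $\alpha\le1/2$. When $\alpha>1/2$, it changes the leading term and adds an Airy correction.

## References

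[1] M. Braverman, O. Etesami and E. Mossel, Mafia: A theoretical study of players and coalitions in a partial information environment, *Ann. Appl. Probab.* 18 (2008), 825–846.

[2] E. Yao, A theoretical study of mafia games, arXiv:0804.0071.

[3] P. Migdał, A mathematical model of the Mafia game, arXiv:1009.1031.

[4] H. Huang and J. Xiao, Communication shapes collective inference in self-adapting LLM societies: Evidence from Mafia, arXiv:2610.05041.

[5] S. Wang, Optimal strategy in the Werewolf game: A theoretical study, arXiv:2408.17177.

[6] E. Peköz, A. Röllin and N. Ross, Generalized gamma approximation with rates for urns, walks and trees, arXiv:1309.4183.

[7] C. Banderier, P. Marchal and M. Wallner, Periodic Pólya urns, the density method, and asymptotics of Young tableaux, arXiv:1912.01035.

[8] D. Sénizergues, Geometry of weighted recursive and affine preferential attachment trees, arXiv:1904.07115.

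[9] D. C. Kurtz, A note on concavity properties of triangular arrays of numbers, *J. Combin. Theory Ser. A* 13 (1972).

[10] B. Mallein, Maximal displacement of a branching random walk in time-inhomogeneous environment, *Stochastic Process. Appl.* 125 (2015).

[11] A. Elvey Price, W. Fang and M. Wallner, Compacted binary trees admit a stretched exponential, *J. Combin. Theory Ser. A* 177 (2021).
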